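# Observed Profiles Are Models: A Short Proof of the Inductive Property of Interestingness

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that chooses its own data has to judge whether more work on an object will compress it further. Herrmann and Schmidhuber (2026) argue that the probability and the expected amount of further compression decay exponentially in the length of the current stagnation. Their derivation sums two counting theorems of algorithmic statistics over all continuations of the observed profile. We give a direct proof that uses neither theorem. Its main idea is that the strings consistent with an observation form a model for each of their members. The proof covers exact and approximate observations and also estimates the tail of the future progress. Our error term includes the complexity of the observed profile, and we show that the statement is false without it. The quadratic advantage of the Algorithmic Prior over the Length Prior rests on a uniformity assumption in the original derivation. Under that same assumption, we obtain it from one geometric series.

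## 1 Introduction

Consider a system that alternates between choosing data and learning from it. It must make each choice before it knows the outcome. One piece of evidence available to it is the time since an object last became more compressible.

Herrmann and Schmidhuber (2026), henceforth HS, make this evidence quantitative. Suppose that an $n$-bit string has been examined with all models of complexity below $t$, and that the last improvement came at complexity $\hat m$. Their main result (Propositions 4.1 and 4.2) says that, under the Length and Algorithmic Priors, the probability of another improvement and the expected future progress are both
$$2^{-(t-\hat m)+O(\log n)}.$$

This paper makes the following contributions.

- We prove this exponential law, in both directions, from four elementary counting bounds. The proof needs only textbook facts about Kolmogorov complexity.
- We make the error term explicit. It is $O(\log n)$ for profiles of logarithmic complexity, observed exactly or at logarithmic resolution. A counterexample shows that it cannot be $O(\log n)$ for all profiles.
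- We recover the finer constants of HS, including the quadratic ratio, in a few lines. This part is conditional: it uses a uniformity assumption that their calculation also uses and that neither paper proves.
- We show that the Speed Prior behaves like the Length Prior, which corrects one of their secondary claims.

## 2 Existing Approaches

**Counting strings with a given profile.** Vereshchagin and Vitányi (2004) showed that every admissible profile is approximately realized by some string. Vereshchagin and Shen (2016, Theorems 19 and 20) bound the number of such strings from below and above. The precision of the realization depends on the complexity of the profile.

**Summing over continuations.** HS apply these two bounds to every possible position of the final drop. They correct for strings counted several times and then evaluate double sums for each prior. We know of no other proof of their result. Our argument never constructs a string with a prescribed profile, so it needs neither realization nor a correction for overlaps.

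**Bounded complexity lists.** Cutting the list of strings of bounded complexity into blocks is a standard way to obtain models (Gács et al., 2001; Vereshchagin and Shen, 2016, Section 4). Lemma 3.1 is that known argument. Vovk (2026) uses it to estimate the universal measure of objects without good simple models, also conditionally on a window of complexities. Lemma 3.2(c) takes the first elements of a set computed from halting information, an idea that goes back to Shen (1983). What we add is the application of these ideas to the conditioning event itself, together with the lower bound in Lemma 3.2(d).

## 3 Complexity Profiles and Observations

Let $K$ be prefix complexity, and write $k_x=K(x)$. Logarithms are binary and $n$ is sufficiently large. Implied constants depend only on the universal machine, and an $O(\cdot)$ in an exponent may have either sign.

**Profiles.** A *model* of $x$ is a finite set $A\ni x$. The log-size vs. complexity profile $P_x$ consists of the pairs $(i,j)$ for which some model has $K(A)\le i$ and $\log\#A\le j$. We record it by the two-part code length (Vereshchagin and Vitányi, 2004)
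$$\lambda_x(i)=\min\{K(A)+\lceil\log\#A\rceil : x\in A,\ K(A)\le i\},\qquad \min\emptyset=\infty.$$
This function is non-increasing. Its plateaus correspond to the stretches of slope $-1$ in $P_x$, and its decreases to the drops.

**Standard facts.** We use the following (Li and Vitányi, 2008).

- **(F1)** At most $2^k$ strings have $K(x)\le k$, and they can be enumerated given $k$.
- **(F2)** We have $K(x)\le\lambda_x(i)+O(1)$. The $r$-th element of a set $A\subseteq\{0,1\}^n$ has complexity at most $K(A)+\log r+O(\log n)$.
- **(F3)** The number $i$ and the number of halting programs of length at most $i$ take $i+O(\log i)$ bits. From them one can find all these programs, and hence compute $\lambda_x(0),\dots,\lambda_x(i)$ for any $x$.

**Observations.** A partial profile $\hat P$ is a non-increasing table $\hat\lambda:\{0,\dots,t-1\}\to\mathbb N\cup\{\infty\}$. Its final value is $\hat k$, first attained at $\hat m$. As in HS, $0<\hat m<t\le\hat k<n$. We write
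$$s=t-\hat m\quad\text{(stagnation length)},\qquad D=\hat k-t\quad\text{(remaining gap)}.$$
An $n$-bit string $x$ *matches* $\hat P$ at resolution $\delta\in\{0,\dots,n\}$ if
$$\lambda_x(i+\delta)-\delta\ \le\ \hat\lambda(i)\ \le\ \lambda_x(i-\delta)+\delta\qquad(0\le i<t).\tag{1}$$
The case $\delta=0$ is exact agreement, as in the main text of HS. Positive $\delta$ is closeness, as in their appendix. Let $E$ be the set of matching strings, assumed nonempty. Conditioning on $\hat P$ means conditioning on $E$. Our error parameter is
$$\epsilon=\log n+\delta+K(\hat P).$$

**Drops.** Like HS in their appendix, we count a drop only if it exceeds the precision of the profile. Put $\tau=2\delta+2\gamma$, with $\gamma=O(\log n)$ from Lemma 3.1. Thus the last observed drop satisfies
$$\hat\lambda(\hat m-1)\ge\hat k+\tau.\tag{2}$$
A *further drop*, which HS denote by $m_x\ge t$, is the event $k_x\le\hat k-\tau$. The *future progress* $G$ equals $\hat k-k_x$ on this event and $0$ otherwise.

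### 3.1 Counting the Strings That Match an Observation

The first lemma says that few compressible strings lack a simple model that reveals their compressibility.

**Lemma 3.1.** *Let $\gamma=\lceil c\log n\rceil$ for a sufficiently large constant $c$. For all integers $i$ and $k\le3n$, at most $2^{k-i+\gamma}$ strings satisfy both $K(x)\le k$ and $\lambda_x(i)>k+\gamma$.*

For integers $d\ge\tau$, let $N(d)$ be the number of $x\in E$ with $G\ge d$.

**Lemma 3.2.** *For a sufficiently large constant $C$:*

- *(a) $\#E\le2^{D+s+\tau}$.*
- *(b) $N(d)\le2^{D-d+\tau}$.*
- *(c) $N(d)\ge\min\{\#E,\lfloor2^{D-d-C\epsilon}\rfloor\}$.*
- *(d) If $s\ge C\epsilon$, then $\#E\ge2^{D+s-C\epsilon}$.*

Both lemmas are proved in Appendix A.1. Combining the four bounds gives
$$\#E=2^{D+s+O(\epsilon)},\qquad N(d)=2^{D-d+O(\epsilon)}\qquad(s\ge C\epsilon,\ \ \tau\le d\le D-C\epsilon).\tag{3}$$

## 4 Quantifying Future Progress

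Throughout this section we assume that a further drop is possible, that is, $N(\tau)\ge1$. By Lemma 3.2(c), this is automatic when $D\ge\tau+C\epsilon$.

### 4.1 Length Prior

The Length Prior $L(x)=2^{-2|x|-2}$ is constant on $E$.

**Proposition 4.1.** *For $x$ drawn from $L$:*

- *(i) $p_L(\text{further drop}\mid\hat P)=2^{-s+O(\epsilon)}$.*
- *(ii) If $s\ge C\epsilon$, then $\mathbb E_L[k_x\mid\hat P,\text{further drop}]=\hat k-O(\epsilon)$, and*
$$p_L(G\ge d\mid\hat P)=2^{-s-d+O(\epsilon)}\qquad(\tau\le d\le D-C\epsilon).$$
- *(iii) $\mathbb E_L[G\mid\hat P]=2^{-s+O(\epsilon)}$.*

See Appendix A.2 for the proof. Under this prior, a bit of additional progress costs as much probability as a bit of stagnation.

### 4.2 Algorithmic Prior

The Algorithmic Prior is $M(x)=\sum_{U(p)=x}2^{-|p|}$. By Levin's coding theorem, $M(x)=\Theta(2^{-K(x)})$ (Li and Vitányi, 2008).

**Proposition 4.2.** *For $x$ drawn from $M$:*

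- *(i) $p_M(\text{further drop}\mid\hat P)=2^{-s+O(\epsilon)}$.*
- *(ii) If $s\ge C\epsilon$, then*
$$p_M(G\ge d\mid\hat P)=2^{-s+O(\epsilon)}\qquad(\tau\le d\le D-C\epsilon).$$
- *(iii) $\mathbb E_M[G\mid\hat P]=2^{-s+O(\epsilon)}$.*

See Appendix A.3 for the proof. The factor $2^{-d}$ has disappeared from (ii). In this sense the Algorithmic Prior is unconditionally the more optimistic one.

HS also state comparisons that are finer than a factor $2^{O(\log n)}$. To obtain them, they take one common factor out of all sums over drop positions. Their calculation amounts to the following assumption.

> **(U)** For each pair $t\le m\le k<\hat k$, exactly $g\,2^{k-m}$ matching strings have their last drop at $m$ and complexity $k$. The remaining $g'2^{\hat k-\hat m}$ matching strings have complexity $\hat k$. The factors $g,g'=2^{O(\log n)}$ do not depend on $(m,k)$. Drops of a single bit count, so $G=\hat k-k_x$, and $M(x)$ is taken to be $2^{-k_x}$.

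**Proposition 4.3.** *Assume (U) and let $D\to\infty$.*

- *(i) Given $\hat P$ and a further drop, the mean of $k_x$ is $\hat k-2+o(1)$ under $L$ and $(\hat k+t)/2+o(1)$ under $M$.*
- *(ii) If also $s/\log n\to\infty$, then*
$$\frac{p_M(\text{further drop}\mid\hat P)}{p_L(\text{further drop}\mid\hat P)}=D-1+o(1),\qquad\frac{\mathbb E_M[G\mid\hat P]}{\mathbb E_L[G\mid\hat P]}=\frac{D(D-1)}4+O(1).$$

See Appendix A.4 for the proof. No other result here uses (U).

### 4.3 Speed Prior

Write $p\to_i x$ if $p$ outputs $x$ within $2^{i-|p|}$ steps. The Speed Prior (Schmidhuber, 2002) is $S(x)=\sum_{i\ge1}\sum_{p\to_i x}2^{-i-|p|}$.

**Proposition 4.4.** *If $s\ge C\epsilon$ and $D\ge\tau+C\epsilon$, all parts of Proposition 4.1 hold with $S$ in place of $L$.*

See Appendix A.5 for the proof. After a long stagnation, the drop probability and the expected progress are therefore close to zero, as HS state. However, the mean complexity given a drop is $\hat k-O(\epsilon)$, whereas HS obtain $(\hat k+t-1)/2$. Their calculation weighs a string by its shortest program alone, while $S$ also credits its longer, faster programs.

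### 4.4 Discussion: How Precise Can the Law Be?

Both qualifications above, the term $K(\hat P)$ and assumption (U), reflect limits of the original statements.

**Proposition 4.5.** *For every large $n$, there is a partial profile with resolution $\delta=O(\log n)$ and stagnation length $s\ge n^{1/4}/3$ such that $E$ is nonempty and every $x\in E$ has a further drop.*

See Appendix B for the proof. In this example, membership in $E$ depends only on the profile below $t$. Conditioning on the exact partial profile of a member therefore also makes a further drop certain. So the error term cannot be $O(\log n)$ uniformly over all profiles.

As for (U), suppose that only drops of size at least $d$ are counted, with $s$ and $d$ in the range of (3). Propositions 4.1(ii) and 4.2(ii) give a ratio of $2^{d+O(\epsilon)}$ between the two drop probabilities. This far exceeds $D$ once $d$ is a large multiple of $\epsilon$. Thus the ratio $D-1$ belongs to the idealized count, in which one-bit drops are visible.

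## 5 Conclusion & Future Work

The exponential law follows from two descriptions of the conditioning event $E$. A set containing $E$ and at most twice as large can be described in about $\hat m$ bits, so a long stagnation forces $E$ to be large. The set $E$ itself can be described in about $t$ bits, so its first elements must compress further. The block argument shows that both estimates are tight.

We have not determined the mean size of a drop under the Algorithmic Prior without (U). That would require control of the polynomial factors in (3).

## A Mathematical Proofs

### A.1 Counting

**Proof of Lemma 3.1.** Put $j=k-i+\gamma$. If $j\ge k$, use (F1). If $j<0$, then $i>k+\gamma$, and the model $\{x\}$ shows that no string qualifies.

Otherwise, enumerate the strings with $K(x)\le k$ and cut the list into consecutive blocks of size $2^j$. A complete block is specified by $k$, $j$ and an index of $k-j=i-\gamma$ bits. For $c$ large, its complexity is therefore at most $i$, and its members satisfy $\lambda_x(i)\le i+j=k+\gamma$. Fewer than $2^j$ strings of the list lie outside the complete blocks. ∎

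**Proof of Lemma 3.2.** Let $B$ be the set of $n$-bit strings satisfying (1) for $i\le\hat m$. Since $\hat\lambda$ is constant from $\hat m$ onward and $\lambda_x$ is non-increasing,
$$E=\{x\in B:\lambda_x(t-1-\delta)\ge\hat k-\delta\}.\tag{4}$$
By (F3),
$$K(B)\le\hat m+O(\epsilon),\qquad K(E)\le t+O(\epsilon).\tag{5}$$

*(a)* Put $k=\hat k+\delta+\gamma-1$ and $i=\hat m-1-\delta$, and let $x\in E$. Inequality (1) at $\hat m$ and (F2) give $K(x)\le k$. Inequality (1) at $\hat m-1$ and (2) give $\lambda_x(i)\ge\hat k+\tau-\delta>k+\gamma$. By Lemma 3.1, $\#E\le2^{k-i+\gamma}=2^{D+s+\tau}$.

*(b)* Apply Lemma 3.1 with $k=\hat k-d$ and $i=t-1-\delta$. By (4), every $x\in E$ has $\lambda_x(i)\ge\hat k-\delta>k+\gamma$.

*(c)* By (5) and (F2), the $r$-th element of $E$ has complexity at most $t+\log r+O(\epsilon)$. This is at most $\hat k-d$ whenever $r\le2^{D-d-C\epsilon}$.

*(d)* Put $j=\lceil\log\#E\rceil$. Any failure of the inequality in (4) is witnessed by a halting program for a model. Hence $B\setminus E$ can be enumerated given $B,t,\delta,\hat k$. Delete its elements from $B$ until at most $2^j$ strings remain, and call the remaining set $A$. Then $A\supseteq E$, and
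$$K(A)\le K(B)+O(\log n)\le\hat m+O(\epsilon)\le t-1-\delta,$$
where the last step uses $s\ge C\epsilon$. So $A$ is among the models already examined. For any $x\in E$, (4) gives
$$\hat k-\delta\le\lambda_x(t-1-\delta)\le K(A)+j\le\hat m+\log\#E+O(\epsilon).$$
Since $\hat k-\hat m=D+s$, this is the claim. ∎

### A.2 Length Prior: Proof of Proposition 4.1

Here $p_L(G\ge d\mid\hat P)=N(d)/\#E$.

*(i)* Since $N(\tau)\ge1$, Lemma 3.2(c) gives $N(\tau)\ge\min\{\#E,2^{D-O(\epsilon)}\}$. With (a), this proves the lower bound. The upper bound is trivial if $s<C\epsilon$, and follows from (b) and (d) otherwise.

*(ii)* The tail estimate follows from (3). By (b), (d) and part (i), the probability of $G\ge d$ given a further drop is at most $\min\{1,2^{-d+O(\epsilon)}\}$. Summing over $d\ge1$ bounds the conditional mean of $G$ by $O(\epsilon)$.

*(iii)* On a further drop, $1\le G\le n\le2^\epsilon$. Otherwise $G=0$. So (iii) follows from (i). ∎

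### A.3 Algorithmic Prior: Proof of Proposition 4.2

Each string of $E$ with a further drop has weight $\Omega(2^{\tau-\hat k})$, and each other string of $E$ has weight $O(2^{\tau-\hat k})$. The drop probability under $M$ is therefore at least a constant times that under $L$. This proves the lower bound in (i). The upper bound is trivial if $s<C\epsilon$, so assume $s\ge C\epsilon$.

By Lemma 3.2(b), for each $e\ge\tau$ the strings of $E$ with $G=e$ have total weight $O(N(e)2^{e-\hat k})\le2^{-t+O(\epsilon)}$. There are at most $n$ values of $e$, so all strings with a further drop together weigh at most $2^{-t+O(\epsilon)}$.

Every string of $E$ has complexity at most $\hat k+\tau$, and those without a further drop have complexity above $\hat k-\tau$. Together with (a), (d) and the previous bound, this gives $M(E)=2^{-\hat m+O(\epsilon)}$. Dividing proves the upper bounds in (i) and (ii).

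By (3), the strings of $E$ with $G\ge d$ weigh at least $\Omega(N(d)2^{d-\hat k})=2^{-t+O(\epsilon)}$. This proves the lower bound in (ii). Part (iii) follows from (i) as in A.2. ∎

### A.4 Comparison of the Priors: Proof of Proposition 4.3

Under (U), the number of matching strings with progress $d\in\{1,\dots,D\}$ is
$$g\sum_{m=t}^{\hat k-d}2^{\hat k-d-m}=g\,2^{D+1-d}w_d,\qquad w_d=1-2^{d-D-1}.$$
Normalize the total weight of the strings without a further drop to $1$, and put $q=(g/g')2^{1-s}$. Progress $d$ then has weight $q2^{-d}w_d$ under $L$ and $qw_d$ under $M$. Up to errors $O(D^22^{-D})$,
$$\sum_d2^{-d}w_d=1,\qquad\sum_dd\,2^{-d}w_d=2,\qquad\sum_dw_d=D-1,\qquad\sum_dd\,w_d=\frac{D(D-1)}2+1.$$
The conditional means of $G$ are thus $2+o(1)$ and $D/2+o(1)$, which proves (i).

In (ii), both normalizing constants are $1+O(qD)$, and $q$ is smaller than any fixed power of $1/n$. Dividing the third sum by the first, and the fourth by the second, gives the two ratios. ∎

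### A.5 Speed Prior: Proof of Proposition 4.4

The function $S$ is computable, because the terms with $i>I$ contribute at most $2^{-I}$ and the remaining terms can be listed. A program that prints $x$ literally gives $S(x)\ge2^{-O(n)}$. So from $x\in\{0,1\}^n$ we can compute an integer $\sigma(x)=O(n)$ with $|\sigma(x)+\log S(x)|\le1$.

Partition $E$ by the value of $\sigma$. Lemma 3.2 holds for each nonempty part: intersecting $B$ and $E$ with a level set of $\sigma$ preserves (4) and adds only $O(\log n)$ in (5). Each such part contains a string with a further drop, by (c). Hence Proposition 4.1 holds for the uniform distribution on each part. Within a part, $S$ varies by a factor of at most $4$. Averaging over the parts proves the claim. ∎

## B Necessity of the Profile Complexity: Proof of Proposition 4.5

Only this counterexample uses the realization theorem (Vereshchagin and Vitányi, 2004, Theorem IV.4). It states that if $f$ is a non-increasing integer function on $[0,k]$ with $f(0)\le n$ and $f(k)=k$, then some $n$-bit string $x$ has $\lambda_x$ within $O(K(f)+\log n)$ of $f$, in argument and value.

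Put $\ell=\lfloor n^{1/4}\rfloor$, $w=\lfloor\sqrt n\rfloor$ and $m=(\ell+1)w$. For $z\in\{0,1\}^\ell$, let $f_z$ be the staircase that starts at height $n$ and falls by $wz_r$ at position $rw$, for $1\le r\le\ell$. Say that $x$ *spells* $z$ if $\lambda_x(m)\ge n/2$ and $|\lambda_x-f_z|\le w/4$ on the middle third of each interval $[rw,(r+1)w]$, $1\le r\le\ell$.

Since $K(f_z)=O(\ell)=o(w)$, every $z$ is spelled by some $n$-bit string. Let $x_z$ be the first one. These $2^\ell$ strings are distinct, and by (F3) they form a set $W$ of complexity at most $m+O(\log n)$.

Set $\hat m=m+1$, $\hat k=m+\ell$ and $t=m+\lfloor\ell/2\rfloor$. Let $\hat P_z$ equal $\lambda_{x_z}$ up to $m$ and $\hat k$ afterwards, and let $E_z$ be its set of matching strings. The model $W$ shows that
$$\lambda_{x_z}(m+O(\log n))\le\hat k+O(\log n).$$
By Lemma 3.1 with $i=m$ and $k=\hat k-\gamma-1$, at least half of the $x_z$ have $K(x_z)\ge\hat k-\gamma$. By (F2), each of these lies in its own $E_z$ for a suitable $\delta=O(\log n)$. Condition (2) holds because $\hat k+\tau<n/2$.

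The sets $E_z$ are disjoint. Indeed, any $y\in E_z$ has $|\lambda_y-f_z|\le w/4+\delta<w/2$ at the centre of each interval, and this determines $z$. The proof of Lemma 3.2(a) applies to their union, which therefore has at most $2^{\ell-1+\tau}$ elements. At least $2^{\ell-1}$ of the sets are nonempty, so some nonempty $E_z$ has at most $2^\tau$ elements.

Take the first such $z$. By (F3), $K(E_z)\le t+O(\log n)$. By (F2), every member of $E_z$ then has complexity at most $t+O(\log n)\le\hat k-\tau$, so it has a further drop. Finally, $s=\lfloor\ell/2\rfloor-1\ge n^{1/4}/3$. ∎
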